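# The minimax exponent and the critical dimension for non-crossing marginal effects in nonparametric quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal effect of a covariate in quantile regression is the conditional quantile averaged over the remaining covariates. Marginal integration estimates it at a one-dimensional rate, but only under restrictions on the dimension. We determine how much of this restriction is unavoidable when additivity is not assumed. We suppose that the conditional distribution function is Hölder smooth of known orders in the covariates and in the response, that the design density is equally smooth in the covariates, and that both the design density and the conditional density are bounded away from zero. Under these conditions we find the minimax rate at interior points up to a logarithmic factor. It has three phases and is attained by an estimate whose curves never cross. The lower bound holds even for a known design. With smoothness $s$ in each of $d$ covariates and $\gamma\ge1$ in the response, the critical dimension is
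$$d^*=\min\{\gamma(2s+1)-2s,\ 4s+3-(3s+2)/\gamma\}.$$
The one-dimensional rate is attained for $d<d^*$, and no estimate attains it for $d>d^*$.

Keywords and Phrases: conditional quantiles, marginal integration, monotone rearrangements, minimax rates, curse of dimensionality

## 1 Introduction

Quantile regression, which goes back to Koenker and Bassett (1978), describes how covariates $\mathbf X=(X_1,\dots,X_d)$ act on each part of the distribution of a response $Y$. With more than a few covariates the conditional quantile function $Q(\alpha|\mathbf x)$ can be neither displayed nor estimated accurately, and it is customary to report one curve per covariate. If $Z=(X_2,\dots,X_d)$ has density $w$, the marginal effect of the first covariate is
$$q_1(\alpha|x_1)=\int Q(\alpha|x_1,z)\,w(z)\,dz. \tag{1.1}$$
In an additive model $Q(\alpha|\mathbf x)=c(\alpha)+\sum_kQ_k(\alpha|x_k)$ with centred components, this equals $c(\alpha)+Q_1(\alpha|x_1)$. Without additivity it is a partial mean or partial dependence function [see Newey (1994) and Friedman (2001)]. In either case it increases with $\alpha$, and an estimate should do the same.

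The natural approach is marginal integration [see Linton and Nielsen (1995)], which inserts a $d$-variate estimate into (1.1). The available results restrict the dimension. The estimate of De Gooijer and Zerom (2003) can use positive kernels, and is then non-crossing, if $d<5$. Dette and Scheder (2007) combine higher order kernels with a monotone rearrangement, but their bandwidth conditions give the rate $n^{-2/5}$ only with more than $(5d-6)/2$ derivatives. Kong, Linton and Xia (2010) use local polynomials of degree $\ell$ and need $3d<2\ell+5$.

Methods which fit an additive model directly avoid such conditions [see Horowitz and Lee (2005) and Lee, Mammen and Park (2010)], but in general they estimate (1.1) only if that model is true. For conditional means, marginal integration itself can be made to work in every dimension if the design density is known or sufficiently smooth [see Hengartner and Sperlich (2005)]. One may therefore ask whether the restrictions for quantiles are due to the particular estimates or to the problem.

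This paper answers the question over Hölder classes, for densities bounded away from zero. Let the conditional distribution function $F(y|\mathbf x)$ have smoothness $\gamma\ge1$ in $y$, and let it and the design density have smoothness $s_k$ in $x_k$. Put $u=1/s_1$ and $t=\sum_{k=1}^d1/s_k$. We show that the pointwise minimax rate for (1.1) is $n^{-\kappa}$ up to a logarithmic factor, where $\kappa=\min\{\kappa_1,\kappa_2,\kappa_3\}$ and
$$\kappa_1=\frac1{2+u},\qquad \kappa_2=\frac{\gamma}{2+t},\qquad \kappa_3=\frac{4\gamma-2}{\gamma(4+t+u)-1}. \tag{1.2}$$

The first exponent is the one-dimensional one. The second appears because $F$ can be learned only to within $n^{-1/(2+t)}$, so that oscillations of the quantile function on this scale cannot be located. The third comes from correlation between undetectable variations of the distribution function and of the density. For two derivatives in each covariate and a Lipschitz conditional density, the rate $n^{-2/5}$ is attainable for $d\le5$, attainable up to logarithms for $d=6$, and unattainable for $d\ge7$. More smoothness in the response moves the barrier, but for no finite $\gamma$ is the rate attainable when $d\ge11$.

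Our tools have several sources. Inversion by a smoothed rearrangement is due to Dette, Neumeyer and Pilz (2006). Rearrangements were applied to quantile curves by Dette and Volgushev (2008) and Chernozhukov, Fernández-Val and Galichon (2010), and to (1.1) by Dette and Scheder (2007). Estimating the terms of a Taylor expansion at selected resolutions is a classical device for smooth functionals [see Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008)]. The lower bounds adapt the moment matching of Lepski, Nemirovski and Spokoiny (1999) and the correlated signs of Robins et al. (2009) and Kennedy et al. (2024).

The closest recent work is that of Bonvini and Kennedy (2026), who construct higher order estimates of partial means of a conditional mean and leave the lower bound open. Zhang, Liu and Zhang (2026) give higher order estimates for quantile treatment effects, where one averages before inverting. Escanciano and Gazzei (2026) give first order corrections for functionals of conditional quantiles, and Peng et al. (2026) estimate averaged quantile functions from grouped data by binomial deconvolution. To our knowledge the minimax rate for (1.1) has not been determined. The particular difficulty is that (1.1) is not a smooth functional of $F$. We therefore split the rearrangement into scales and expand each scale separately.

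Section 2 describes the model and the estimate. Section 3 states the upper bound, the lower bound and a central limit theorem, and Section 4 derives the critical dimension. All proofs of the results in Section 3 are in Section 5.

## 2 Monotone rearrangements and higher order marginal integration

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, where $\mathbf X_i=(X_{i1},Z_i)$ has density $p$ on $[0,1]^d$ and $d\ge2$. Fix $L\ge2$, $a\in(0,1/4)$, $\gamma\ge1$ and $\mathbf s=(s_1,\dots,s_d)\in(0,\infty)^d$.

A function on $[0,1]$ belongs to $\mathcal H^\beta(L)$ if its derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $L$ and the last one is Hölder continuous with exponent $\beta-\ell$ and constant $L$. A function on $[0,1]^d$ belongs to $\mathcal H^{\mathbf s}(L)$ if, for each $k$, all its sections in the $k$th coordinate belong to $\mathcal H^{s_k}(L)$. Let $\mathcal G$ be the convex set of all $G\in\mathcal H^\gamma(L)$ with $G'\ge1/L$ almost everywhere, $G(0)\le a$ and $G(1)\ge1-a$. The model $\mathcal P$ consists of all distributions such that
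$$p\in\mathcal H^{\mathbf s}(L)\ \text{ and }\ p\ge1/L, \tag{2.1}$$
$$F(y|\cdot)\in\mathcal H^{\mathbf s}(L)\ \text{ for all }y\in[0,1], \tag{2.2}$$
$$F(\cdot|\mathbf x)\big|_{[0,1]}\in\mathcal G\ \text{ for all }\mathbf x\in[0,1]^d. \tag{2.3}$$
Nothing is assumed about the response outside $[0,1]$. We consider levels $\alpha\in A=[2a,1-2a]$ and a point $x_1\in(0,1)$. When their arguments are omitted, $F$ and $p$ are evaluated at $\mathbf x=(x_1,z)$.

Put $\rho=1/(2+t)$ and $N=\lceil\gamma\rceil$. Let $\mu=1/2$ if $\gamma\ge2$ and $\mu=0$ otherwise, and define
$$\nu=\min\Big\{\gamma\rho,\ \frac{4\gamma-2}{\gamma(4+t+u)-2\mu},\ \frac{1+u\rho}{2+u+u/\gamma}\Big\}. \tag{2.4}$$
The third entry is an average of $\kappa_1$ and $\kappa_2$ with positive weights. The second equals $\kappa_3$ if $\gamma\ge2$. If $\gamma<2$ it is at least $(1+\gamma)/(4+t+u)$, which is again such an average. Consequently
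$$\nu\ge\kappa,\qquad\text{and}\qquad \nu>\kappa_1\ \text{ if }\ \kappa_1<\min\{\kappa_2,\kappa_3\}. \tag{2.5}$$

**Initial estimates.** Let $I_0$ contain the first $\lfloor n/\log n\rfloor$ observations. Split the set $I$ of the remaining observations into groups $I_1,\dots,I_{2N+1}$ of nearly equal size.

For $l\ge0$ put $\varepsilon_l=2^{-l}n^{-\rho}$ and divide the $k$th axis into $\lceil\varepsilon_l^{-1/s_k}\rceil$ equal intervals. Consider the orthogonal projection of $L^2([0,1]^d)$ onto the functions which on each cell are polynomials of degree at most $\max_ks_k$ in each variable. Let $\Pi_l(z,\mathbf x')$ be its kernel at $((x_1,z),\mathbf x')$. Let $\Pi_l^\circ(z,\mathbf x')$ be the analogous kernel on $[0,1]^{d-1}$ at $(z,z')$, where $\mathbf x'=(x_1',z')$. Both kernels satisfy
$$|\Pi_l|\le C\varepsilon_l^{-t},\qquad \int|\Pi_l|\,d\mathbf x'\le C,\qquad\int|\Pi_l|\,dz\le C\varepsilon_l^{-u}. \tag{2.6}$$
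The projections are products of univariate projections which are bounded in the supremum norm and reproduce polynomials. Hence they approximate $pF(y|\cdot)$, $p$ and $w$ uniformly to within $C\varepsilon_l$.

Let $\tilde p(z)$ and $\tilde w(z)$ be the averages over $I_0$ of $\Pi_0(z,\mathbf X_i)$ and $\Pi_0^\circ(z,\mathbf X_i)$, truncated to $[1/L,L]$. Let $\tilde F(\cdot|z)\in\mathcal G$ minimize, to within $1/n$, the supremum distance on $[0,1]$ to
$$y\mapsto\frac1{|I_0|\,\tilde p(z)}\sum_{i\in I_0}\Pi_0(z,\mathbf X_i)\,I\{Y_i\le y\}.$$
For measurability we take the first such element of a countable dense subset of $\mathcal G$. Its inverse is denoted by $\tilde Q(\cdot|z)$.

**Smoothed rearrangement.** Let $K$ be an infinitely differentiable kernel with support in $[-1,1]$, integral one, and vanishing moments of orders $1,\dots,R$, where $R=(2N+2)N+\lceil s_1\rceil$. Define $\Phi_b(v)=\int_{-\infty}^{(\alpha-v)/b}K(v')\,dv'$. For $b\le a$, Fubini's theorem gives
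$$\int_0^1\Phi_b(F(y|\mathbf x))\,dy=\int K(v)\,Q(\alpha-bv|\mathbf x)\,dv=Q(\alpha|\mathbf x)+O(b^\gamma). \tag{2.7}$$
Let $\mathcal B$ be the set of those numbers $a,a/2,a/4,\dots$ which are at least $n^{-\nu/\gamma}$, and let $b_*$ be the smallest. Then
$$\Phi:=\Phi_{b_*}=\sum_{b\in\mathcal B}\Psi_b,\qquad\text{where }\Psi_a=\Phi_a\ \text{ and }\ \Psi_b=\Phi_b-\Phi_{2b}\ \text{ for }b<a.$$

**Correction terms.** Put $U=p\,(F-\tilde F)$, $V=p-\tilde p$ and $W=w-\tilde w$, so that $F=\tilde F+U/(\tilde p+V)$. Expanding $\iint\Phi(F)\,w\,dy\,dz$ in $U,V,W$ gives $T_0=\iint\Phi(\tilde F)\,w\,dy\,dz$ and the terms
$$\frac1{k!}\binom{-k}{j}\iint\frac{\tilde w^{1-\iota}}{\tilde p^{\,k+j}}\,\Psi_b^{(k)}(\tilde F)\,U^kV^jW^\iota\,dy\,dz, \tag{2.8}$$
where $b\in\mathcal B$, $1\le k\le N$, $0\le j\le N$ and $\iota\in\{0,1\}$. All integrals in $y$ extend over $[0,1]$. We call $m=k+j+\iota$ the degree of the term.

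The terms of degree one add up to $T_1=\iint(\tilde w/\tilde p)\,\Phi'(\tilde F)\,U\,dy\,dz$. With a bandwidth $h$ and $K_h=K(\cdot/h)/h$, we estimate $T_0$ and $T_1$ by
$$\hat T_0=\frac1{|I|}\sum_{i\in I}\int\Phi(\tilde F(y|Z_i))\,dy,\qquad \hat T_1=\frac1{|I|}\sum_{i\in I}K_h(X_{i1}-x_1)\,\tilde\chi_\alpha(Z_i,Y_i),$$
where
$$\tilde\chi_\alpha(z,Y)=\frac{\tilde w(z)}{\tilde p(z)}\int\Phi'(\tilde F(y|z))\big(I\{Y\le y\}-\tilde F(y|z)\big)\,dy. \tag{2.9}$$
The statistic $\hat T_0$ is an estimate of the type studied by Dette and Scheder (2007).

For the terms of degree $m\ge2$, put $D_l=\Pi_l-\Pi_{l-1}$ and $D_l^\circ=\Pi_l^\circ-\Pi_{l-1}^\circ$, with $\Pi_{-1}=\Pi^\circ_{-1}=0$. Writing "ave" for the average over one of the groups, define
$$\hat U_l=\operatorname{ave}D_l(z,\mathbf X_i)\big(I\{Y_i\le y\}-\tilde F(y|z)\big),$$
$$\hat V_l=\operatorname{ave}D_l(z,\mathbf X_i)-I\{l=0\}\,\tilde p(z),\qquad \hat W_l=\operatorname{ave}D^\circ_l(z,\mathbf X_i)-I\{l=0\}\,\tilde w(z).$$
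Their expectations $U_l,V_l,W_l$, given the observations in $I_0$, sum over $l$ to $U,V,W$. Inserting these series splits (2.8) into *blocks*, in which the $m$ factors carry indices $l_1,\dots,l_m$. A block is estimated without bias by replacing each factor by its estimate, using a different group for each factor.

Let $\lambda_1\le\dots\le\lambda_m$ be the ordered values of $\varepsilon_{l_1},\dots,\varepsilon_{l_m}$. We *retain* a block if
$$B:=\min\{\lambda_1,b^\gamma\}\prod_{i=2}^m\frac{\lambda_i}{b}\ >\ n^{-\nu}. \tag{2.10}$$
Let $\bar q(\alpha)$ be the sum of $\hat T_0$, $\hat T_1$ and the estimates of all retained blocks. Its increasing rearrangement on $A$ is
$$q^*(\alpha)=\inf\Big\{y:\ 2a+\int_AI\{\bar q(\alpha')\le y\}\,d\alpha'\ge\alpha\Big\}.$$
The final estimate $\hat q_1(\alpha|x_1)$ is $q^*(\alpha)$ truncated to $[0,1]$. It is nondecreasing in $\alpha$ for every $x_1$ and every sample, so the estimated curves do not cross.

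## 3 Asymptotic properties

In this section $x_1\in(0,1)$ and $\alpha\in(2a,1-2a)$ are fixed and $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on $x_1,\alpha,K$ and the parameters of $\mathcal P$. We begin with the risk of the new estimate.

**Theorem 3.1.** *If $h=n^{-1/(2s_1+1)}$, then*
$$\sup_{\mathcal P}E\,|\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)|\le C\,n^{-\kappa}(\log n)^C.$$
*If in addition $\kappa_1<\min\{\kappa_2,\kappa_3\}$, the right hand side can be replaced by $Cn^{-s_1/(2s_1+1)}$.*

The next result shows that none of the three exponents can be improved, even if the design density is known.

**Theorem 3.2.** *Let $p$ satisfy (2.1), and let $\mathcal P_p$ be the part of $\mathcal P$ with design density $p$. Then every estimate $\check q$ satisfies*
$$\sup_{\mathcal P_p}E\,|\check q-q_1(\alpha|x_1)|\ge c\,\big\{n^{-\kappa_1}+n^{-\kappa_2}(\log n)^{-\gamma}+n^{-\kappa_3}\big\}.$$

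Thus $\kappa$ is the minimax exponent for all $d\ge2$, $\mathbf s$ and $\gamma\ge1$, with known or unknown design and with or without the requirement of non-crossing curves. In the interior of the first phase the estimate also has a normal limit.

**Theorem 3.3.** *Suppose that $\kappa_1<\min\{\kappa_2,\kappa_3\}$, $nh\to\infty$ and $nh^{2s_1+1}\to0$. Then, for every distribution in $\mathcal P$,*
$$\sqrt{nh}\,\big(\hat q_1(\alpha|x_1)-q_1(\alpha|x_1)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \int K^2(v)\,dv\int\frac{\alpha(1-\alpha)\,w^2(z)}{p(x_1,z)\,f_\alpha^2(z)}\,dz\Big),$$
*where $f_\alpha(z)=F'(Q(\alpha|x_1,z)|x_1,z)$ is the conditional density at the quantile.*

This is the variance formula in Theorem 3.1 of Dette and Scheder (2007). The higher order terms and the final rearrangement contribute nothing to it.

**Remark 3.1.** Theorem 3.2 has no counterpart for means. If $p$ is known and $Y$ is bounded, the statistic
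$$\frac1n\sum_{i=1}^nK_h(X_{i1}-x_1)\frac{w(Z_i)}{p(\mathbf X_i)}\,Y_i$$
estimates $\int E[Y|\mathbf X=(x_1,z)]\,w(z)\,dz$ at the rate $n^{-\kappa_1}$ in every dimension, and only smoothness in $x_1$ is needed. The same holds for $\int F(y|x_1,z)\,w(z)\,dz$. Under a known design, the phases $\kappa_2$ and $\kappa_3$ are therefore caused by inverting $F$ before averaging.

**Remark 3.2.** For $\gamma=1$ we have $\kappa=1/(2+t)$, which is the usual exponent for a $d$-variate function of smoothness $\mathbf s$. If the conditional density is only bounded above and below, averaging over $d-1$ covariates gains at most a logarithmic factor.

**Remark 3.3.** Theorem 3.2 applies to estimates which must remain valid without additivity. It does not conflict with the dimension-free rates of Horowitz and Lee (2005) in exactly additive models. We have not determined the exact logarithmic factor outside the interior of the first phase. The estimate requires knowledge of $\mathbf s,\gamma,L$ and $a$, and we make no claim about adaptation or about its performance in small samples.

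## 4 The critical dimension

If all covariates have the same smoothness $s$, then $u=1/s$ and $t=d/s$. In this case $\kappa_1<\kappa_2$ is equivalent to $d<\gamma(2s+1)-2s$, and $\kappa_1<\kappa_3$ is equivalent to $d<4s+3-(3s+2)/\gamma$. Theorems 3.1 and 3.2 give the following result.

**Corollary 4.1.** *Let $s_1=\dots=s_d=s$ and*
$$d^*=\min\{\gamma(2s+1)-2s,\ 4s+3-(3s+2)/\gamma\}.$$
*The minimax risk for $q_1(\alpha|x_1)$ over $\mathcal P$ has the exact order $n^{-s/(2s+1)}$ if $d<d^*$. It has this order up to a logarithmic factor if $d=d^*$, and it is larger by a power of $n$ if $d>d^*$.*

**Example 4.1.** For $s=2$ we obtain $d^*=\min\{5\gamma-4,\ 11-8/\gamma\}$. The barrier is set by $\kappa_2$ for $\gamma<(15+\sqrt{65})/10\approx2.31$ and by $\kappa_3$ for larger $\gamma$.

| $\gamma$ | 1 | 3/2 | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $d^*$ | 1 | 7/2 | 6 | 25/3 | 9 | 10 | $\uparrow 11$ |

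Table 1: *The critical dimension for the rate $n^{-2/5}$.*

**Example 4.2.** Let $s_1=2$, $s_2=\dots=s_d=s$ and $\gamma=2$. The rate $n^{-2/5}$ is attained if $s>2(d-1)/5$ and is unattainable if $s<2(d-1)/5$. For $d=10$, four derivatives in the remaining covariates suffice, whereas the bandwidth conditions of Dette and Scheder (2007) require more than 22.

## 5 Appendix: proofs

**Proof of Theorem 3.1.** Let $\mathcal E$ be the event that $|\tilde F-F|$, $|\tilde p-p|$ and $|\tilde w-w|$ are uniformly at most $r=n^{-\rho}\log^2n$.

On each cell, the averages defining $\tilde p$ and $\tilde F$ are combinations of a bounded number of bounded polynomials. Their coefficients have the form $\varepsilon_0^{-t}|I_0|^{-1}\sum_i\varphi(\mathbf X_i)I\{Y_i\le y\}$, with or without the indicator, where $\varphi$ is bounded and supported on the cell. By Bernstein's inequality such a coefficient deviates from its mean by $cr$ with probability at most $2\exp(-c'\log^3n)$. We take a union bound over the cells and over $y\in\{0,1/n,\dots,1\}$, and use monotonicity in $y$ for the positive and negative parts of $\varphi$. The same argument applies to $\tilde w$. The biases are $O(n^{-\rho})$, and the passage to $\mathcal G$ at most doubles the error, up to $1/n$. Hence $P(\mathcal E^c)\le C/n$.

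From now on we condition on the observations in $I_0$ and assume that $\mathcal E$ occurs. We write $\lesssim$ for an inequality up to a factor $C(\log n)^C$, uniformly in the distribution, the initial estimates, the level $\alpha\in A$ and all indices. Three facts will be used repeatedly.

(i) By (2.4), $\varepsilon_l\le n^{-\rho}\le b$ for all $l\ge0$ and $b\in\mathcal B$.

(ii) We have $|U_l|,|V_l|,|W_l|\lesssim\varepsilon_l$. As functions of $y$, they belong to $\mathcal H^\gamma(C)$ by (2.3) and (2.6).

(iii) For $1\le k\le2N+1$, the function $\Psi_b^{(k)}$ is supported in $|v-\alpha|\le\min\{2b,a\}$, and $\int|\Psi_b^{(k)}|\le Cb^{1-k}$. If $b<a$, it is orthogonal to all polynomials $P$ of degree at most $R$. For $k=1$ this holds because $\int\Phi_b'P=-P(\alpha)$ for every $b$, and for $k>1$ it follows by partial integration.

The first lemma bounds the size of a block.

**Lemma 5.1.** *Let $G\in\mathcal G$, $b\in\mathcal B$, $1\le k\le m\le2N+1$ and $0<\lambda_1\le\dots\le\lambda_m\le b$. If $g_i\in\mathcal H^\gamma(C)$ and $\|g_i\|_\infty\lesssim\lambda_i$ for all $i$, then*
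$$\Big|\int\Psi_b^{(k)}(G)\,g_1\cdots g_m\,dy\Big|\lesssim\min\{\lambda_1,b^\gamma\}\prod_{i=2}^m\frac{\lambda_i}b .$$

*Proof.* With $H=G^{-1}$, the integral equals $\int\Psi_b^{(k)}(v)H'(v)\prod_ig_i(H(v))\,dv$. By (iii) its modulus is $\lesssim b^{1-m}\lambda_1\cdots\lambda_m$. This proves the assertion if $\lambda_1\le b^\gamma$ or $b=a$.

In the remaining case we use that $H$ and $g_i\circ H$ have bounded Hölder norms of order $\gamma$ on $[a,1-a]$. On $|v-\alpha|\le2b$, Taylor's formula gives
$$H'=P_0+O(b^{\gamma-1}),\qquad g_i\circ H=P_i+O(b^\gamma),$$
with polynomials of degree less than $N$ (and $P_0=0$ if $\gamma=1$). On this interval $|P_0|\le C$ and $|P_i|\lesssim\lambda_i$, because $b^\gamma<\lambda_i$. Replacing one factor at a time, we obtain
$$\Big|H'\prod_{i=1}^m g_i\circ H-\prod_{i=0}^mP_i\Big|\lesssim(b^{\gamma-1}\lambda_1+b^\gamma)\,\lambda_2\cdots\lambda_m\le2b^\gamma\lambda_2\cdots\lambda_m .$$
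The product of the polynomials has degree at most $R$, so (iii) completes the proof. □

The second lemma bounds the stochastic error of a block. Put $\sigma_i=\max\{b,(n\lambda_i^t)^{-1/2}\}$.

**Lemma 5.2.** *The estimate $\hat T$ of a block has standard deviation*
$$\operatorname{sd}(\hat T)\lesssim S:=b^\mu\,(n\lambda_1^u)^{-1/2}\prod_{i=2}^m\frac{\sigma_i}b .$$

*Proof.* We first consider statistics
$$\xi_i(z)=c_i(z)+\operatorname{ave}D^{(i)}(z,\mathbf X)\,\zeta_i(z,Y),\qquad i=1,\dots,m,$$
computed from different groups. Here $c_i$ is deterministic, and $D^{(i)}$ satisfies (2.6) with $\lambda_i$ in place of $\varepsilon_l$. Suppose that $E[\zeta_i^2(z,Y)|\mathbf X]\le C\theta_i^2$ and $|E\xi_i(z)|\lesssim\theta_ib$. We claim that for deterministic $\omega$
$$\operatorname{sd}\Big(\int\omega\,\xi_1\cdots\xi_m\,dz\Big)\lesssim\|\omega\|_\infty\,\theta_1\cdots\theta_m\,(n\lambda_1^u)^{-1/2}\,\sigma_2\cdots\sigma_m. \tag{5.1}$$

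The first two bounds in (2.6) give $E\xi_i^2(z)\lesssim\theta_i^2\sigma_i^2$. The centred integral is the sum over $j$ of $\int\omega_j\,(\xi_j-E\xi_j)\,dz$, where
$$\omega_j=\omega\prod_{i<j}E\xi_i\prod_{i>j}\xi_i$$
is independent of $\xi_j$. Given $\omega_j$, the $j$th summand is centred. By the Cauchy–Schwarz inequality and (2.6), its conditional variance is at most
$$\frac Cn\,E\Big[\int|D^{(j)}|\,dz\int|D^{(j)}|\,\omega_j^2\,\zeta_j^2\,dz\ \Big|\ \omega_j\Big]\le\frac{C\theta_j^2}{n\lambda_j^u}\int\omega_j^2\,dz .$$
By independence,
$$E\omega_j^2\lesssim\|\omega\|_\infty^2\,b^{2(j-1)}\prod_{i\ne j}\theta_i^2\prod_{i>j}\sigma_i^2 .$$
Since $b\le\sigma_i$ and $\lambda_1\le\lambda_j$, this proves (5.1).

Now let $\hat H_1,\dots,\hat H_m$ be the estimated factors of the block, in the order of the $\lambda_i$. The substitution $y=\tilde Q(v|z)$ gives
$$\hat T=\int\Psi_b^{(k)}(v)\,\Xi(v)\,dv,\qquad\Xi(v)=\int\omega(z)\,\tilde Q'(v|z)\prod_{i=1}^m\hat H_i(\tilde Q(v|z),z)\,dz,$$
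with a bounded function $\omega$. Apply (5.1) to $\Xi(v)$ with all $\theta_i=1$. Minkowski's inequality and (iii) then prove the lemma if $\gamma<2$ or $b=a$.

If $\gamma\ge2$ and $b<a$, we may replace $\Xi(v)$ by $\Xi(v)-\Xi(\alpha)$. This difference is a sum of $m+1$ integrals of products. In each product one factor is an increment between $\alpha$ and $v$, where $|v-\alpha|\le2b$. The increment of $\tilde Q'$ is $O(b)$, and those of $\hat V_l$ and $\hat W_l$ vanish. The increment of $\hat U_l$ is a statistic of the above form with
$$\zeta=I\{Y\le\tilde Q(v|z)\}-I\{Y\le\tilde Q(\alpha|z)\}-(v-\alpha),\qquad E[\zeta^2|\mathbf X]\le Cb .$$
Since $\partial_yU_l$ is Lipschitz continuous, Landau's inequality together with (i) and (ii) gives $\|\partial_yU_l\|_\infty\le C\|U_l\|_\infty^{1/2}\lesssim b^{1/2}$. The mean of this increment is therefore $\lesssim b^{3/2}$, and (5.1) applies with $\theta=b^{1/2}$ for this factor. Every summand thus gains a factor of at most $Cb^{1/2}$, as required. □

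The third lemma shows that every retained block is estimated accurately enough.

**Lemma 5.3.** *If $m\ge2$ and $B>n^{-\nu}$, then $S\le n^{-\nu}$.*

*Proof.* Write $b=n^{-\beta}$, $\lambda_i=n^{-e_i}$ and $S=n^{-\Sigma}$. Put $e^*=\max\{e_1,\gamma\beta\}$ and $\eta=\rho-\nu/\gamma\ge0$. Then $e_i-\beta\ge\eta$ for all $i$. The hypothesis and the third entry of (2.4) read
$$e^*+\sum_{i\ge2}(e_i-\beta)<\nu,\qquad(2+u)\nu\le1+u\eta. \tag{5.2}$$
Let $j$ be the number of indices $i\ge2$ with $\sigma_i>b$. If $j=0$, we use $e_1<\nu-\eta$ to obtain $\Sigma\ge(1-ue_1)/2\ge\nu$.

If $j\ge1$, let $e$ be the mean of the $e_i$ over these indices. From $\beta\le e^*/\gamma$ we obtain
$$\rho\le e\le e^*,\qquad(1-j/\gamma)\,e^*+je<\nu, \tag{5.3}$$
and
$$\Sigma\ge\Sigma_0(e^*,e):=\frac{1-ue^*}2+j\,\frac{1-te}2-\frac{(j-\mu)e^*}\gamma .$$
As $\nu\le\gamma\rho$, (5.3) implies $(\gamma-j)(e^*/\gamma-\rho)<0$. Since $e^*<\nu\le\gamma\rho$, it follows that $j<\gamma$.

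The closure of the region (5.3) is therefore a triangle. The function $\Sigma_0$ is affine and decreasing in both arguments. Its minimum is attained at one of the two vertices on the line $(1-j/\gamma)e^*+je=\nu$. On this line
$$2(\Sigma_0-\nu)=1-(2+u-2\mu/\gamma)\,e^*+j\,\big(1-(2+t)e\big). \tag{5.4}$$

At the vertex with $e=\rho$ we have $e^*\le\nu$, because $\rho\ge\nu/\gamma$. Hence $e^*=\nu-j(\rho-e^*/\gamma)\le\nu-\eta$. By (5.2), $(2+u)e^*\le1$, so (5.4) is nonnegative.

At the vertex with $e=e^*=\nu/(1+j-j/\gamma)$, the expression (5.4) is nonnegative if and only if
$$\nu\le\frac{(1+j)(1+j-j/\gamma)}{2+u-2\mu/\gamma+j(2+t)} .$$
For $j=1$ the right hand side is the second entry of (2.4). For $2\le j<\gamma$, the numerator exceeds $j$ times its value at $j=1$ by $(j-1)(j-1-j/\gamma)\ge0$. The denominator is at most $j$ times its value at $j=1$. The inequality therefore holds in all cases. □

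We now collect the errors. By (2.7), $q_1(\alpha|x_1)=\iint\Phi(F)\,w\,dy\,dz+O(n^{-\nu})$. Put $\delta=F-\tilde F$. The Taylor expansion of $\int\Psi_b(F)\,dy$ to order $N$ has the remainder
$$\frac1{N!}\int_0^1(1-\theta)^N\int\Psi_b^{(N+1)}(\tilde F+\theta\delta)\,\delta^{N+1}\,dy\,d\theta .$$
Because $\mathcal G$ is convex, Lemma 5.1 applies with $G=\tilde F+\theta\delta$ and all $\lambda_i=n^{-\rho}$. The remainder is therefore
$$\lesssim b^\gamma(n^{-\rho}/b)^N\le n^{-\gamma\rho}\le n^{-\nu}.$$
Truncating the binomial series for $\delta^k=U^k(\tilde p+V)^{-k}$ at $j=N$ contributes at most $Cb^{1-k}r^{k+N+1}\lesssim n^{-\nu}$. Since $|\mathcal B|\le C\log n$, the sum of $T_0$ and all terms (2.8) differs from $q_1(\alpha|x_1)$ by $\lesssim n^{-\nu}$.

A term of degree $m$ has at most $m(l+1)^{m-1}$ blocks with $\lambda_1=\varepsilon_l$, and $B\le\lambda_1$ by (i). By (ii) and Lemma 5.1, its discarded blocks contribute
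$$\lesssim\sum_{l\ge0}(l+1)^{m-1}\min\{n^{-\nu},2^{-l}\}\lesssim n^{-\nu}.$$
A retained block has $\lambda_1>n^{-\nu}$, so there are at most $C(\log n)^C$ of them. By Lemmas 5.2 and 5.3, each is estimated with root mean square error $\lesssim n^{-\nu}$.

The statistic $\hat T_0$ is unbiased with variance $O(1/n)$. Since $\int|\Phi'(\tilde F)|\,dy\le C$, the function $\tilde\chi_\alpha$ is bounded, so $\hat T_1$ has variance $O(1/(nh))$. Its expectation is obtained from $T_1$ by smoothing $pF$ and $p$ in the first coordinate with $K_h$, so its bias is $O(h^{s_1})$.

Write $q=q_1(\cdot|x_1)$ and $\Delta_n=\bar q-q$. We have shown that
$$\sup_{\alpha'\in A}E\Delta_n^2(\alpha')\le C\tau_n^2,\qquad\tau_n=h^{s_1}+(nh)^{-1/2}+n^{-\nu}(\log n)^C. \tag{5.5}$$

It remains to treat the rearrangement. The slope of $q$ lies between $1/L$ and $L$. Choose $x_0>0$ with $\alpha\pm x_0/(2L)\in A$, let $0<x\le x_0$, and let $\Lambda$ be any random variable.

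Suppose that $q^*(\alpha)>q(\alpha)+\Lambda+x$. Then $\bar q>q(\alpha)+\Lambda+x$ on a subset of $[2a,\alpha+x/(2L)]$ of measure at least $x/(2L)$. On this subset
$$\Delta_n(\alpha')-\Lambda>q(\alpha)-q(\alpha')+x\ge c\,(x+|\alpha'-\alpha|).$$
Deviations in the other direction are treated symmetrically. Markov's inequality now gives
$$P\big(|q^*(\alpha)-q(\alpha)-\Lambda|>x\big)\le\frac Cx\int_A\frac{E(\Delta_n(\alpha')-\Lambda)^2}{(x+|\alpha'-\alpha|)^2}\,d\alpha'. \tag{5.6}$$
For $\Lambda=0$ the right hand side is at most $C\tau_n^2/x^2$. Truncation to $[0,1]$ does not increase the error and bounds it by one. Integration in $x$ therefore yields $E|\hat q_1-q_1|\le C\tau_n$. The event $\mathcal E^c$ adds at most $C/n$, and both assertions follow from (2.5). □

**Proof of Theorem 3.2.** We use the method of two priors. Suppose that the two mixture distributions of the sample have total variation distance at most $1/2$, that the prior means of $q_1=q_1(\alpha|x_1)$ differ by at least $\Gamma$, and that both prior variances are $o(\Gamma^2)$. Consider the test which selects the prior whose mean is closer to $\check q$. Its two error probabilities add up to at least $1/2$. It errs only if $|\check q-q_1|\ge\Gamma/4$ or if $q_1$ deviates from its prior mean by at least $\Gamma/4$. By the inequalities of Markov and Chebyshev, the maximal risk is at least $c\Gamma$.

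All responses below take values in $[0,1]$. Let $\psi$ be smooth, compactly supported in $(0,1)$ and equal to one near $\alpha$. Let $c_0>0$ be a small constant, on which the constants $C$ do not depend.

*(a) The exponent $\kappa_1$.* Let $\varepsilon=n^{-\kappa_1}$, and let $\phi$ be smooth with support in $[-1,1]$ and $\phi(0)=1$. We compare
$$F(y|\mathbf x')=y\qquad\text{and}\qquad F(y|\mathbf x')=y+c_0\varepsilon\,\phi\big((x_1'-x_1)/\varepsilon^u\big)\,\psi(y).$$
Both satisfy (2.2) and (2.3). The marginal effects differ by $c_0\varepsilon$, and the Kullback–Leibler divergence of the samples is at most $Cc_0^2n\varepsilon^{2+u}=Cc_0^2$. This gives the first term. Consequently the second and third terms need a proof only when $\kappa_2<\kappa_1$ and $\kappa_3<\kappa_1$, respectively.

For these cases, given $\varepsilon$, divide $[0,1]^{d-1}$ into $M\asymp\varepsilon^{-(t-u)}$ congruent boxes with sides of order $\varepsilon^{1/s_k}$. The $j$th *cell* is the product of $[x_1-\varepsilon^u,x_1+\varepsilon^u]$ and the $j$th box. It has probability at most $C\varepsilon^t$.

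Let $\phi_j$ be rescaled copies of one smooth function with values in $[0,1]$, compactly supported inside the cells. We choose this function so that $\phi_j(x_1,\cdot)=1$ on a fraction at least $1-1/(4L)$ of the box. The union of these plateaus has $w$-measure at least $3/4$. Put $g_j=c_0\varepsilon\phi_j$. Then $\sum_j\xi_jg_j\in\mathcal H^{\mathbf s}(Cc_0)$ whenever all $|\xi_j|\le1$.

In both constructions below, the cells receive independent parameters and $|Q(\alpha|\mathbf x)-\alpha|\le C\varepsilon$. Hence the prior variances satisfy
$$\operatorname{Var}(q_1)\le C\varepsilon^2/M\le C\varepsilon^{2+t-u}. \tag{5.7}$$

*(b) The exponent $\kappa_2$.* Let $\varepsilon=n^{-\rho}$, $m=\lceil\log n\rceil$ and $\eta=c_0\varepsilon/(\pi m)$. Define
$$Q_0(v)=v+c_0\eta^\gamma\psi(v)\cos\big((v-\alpha)/\eta\big),\qquad F_0=Q_0^{-1},$$
$$F(y|\mathbf x)=F_0(y)+\sum_j\xi_jg_j(\mathbf x)\,\psi(y).$$
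Both $Q_0-\mathrm{id}$ and $F_0-\mathrm{id}=-(Q_0-\mathrm{id})\circ F_0$ belong to $\mathcal H^\gamma(Cc_0)$. Thus (2.2) and (2.3) hold for small $c_0$.

Let $\xi_j=J_j/m$, where the $J_j$ are independent binomial $(m,1/2)$ variables, conditioned to be even under the first prior and odd under the second. The sum $\sum_i(-1)^i\binom miP(i)$ vanishes for polynomials $P$ of degree less than $m$. Therefore the two priors give $\xi_j$ the same moments of all orders less than $m$.

On the $j$th cell we have, for large $n$,
$$Q(\alpha|\mathbf x)=Q_0(\alpha-\xi_jg_j(\mathbf x))=\alpha-\xi_jg_j(\mathbf x)+c_0\eta^\gamma\cos(\pi J_j\phi_j(\mathbf x)).$$
The linear part has the same mean under both priors. On the plateaus the cosine is $1$ under the first prior and $-1$ under the second. Elsewhere its means differ by at most $2$. We may thus take
$$\Gamma=c_0\eta^\gamma\big(2\cdot\tfrac34-2\cdot\tfrac14\big)\asymp n^{-\kappa_2}(\log n)^{-\gamma}.$$
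The inequality $\kappa_2<\kappa_1$ implies $2\gamma<2(2+t)/(2+u)\le2+t-u$, so (5.7) is $o(\Gamma^2)$.

To compare the mixtures, condition on the covariates, which makes the cells independent. If the $j$th cell contains $n_j$ observations, its likelihood ratio with respect to $F_0$ is $\prod_i(1+\xi_j\vartheta_i)$, where $\vartheta_i=g_j(\mathbf X_i)\psi'(Y_i)/F_0'(Y_i)$. Under $F_0$ the $\vartheta_i$ are independent and centred, with second moments at most $Cc_0^2\varepsilon^2$.

Expand the product. Its monomials in the $\vartheta_i$ are orthogonal, and those of degree less than $m$ cancel between the two priors. Hence the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$\sum_{k\ge m}\binom{n_j}k(Cc_0^2\varepsilon^2)^k .$$
Now $E\binom{n_j}k\le(Cn\varepsilon^t)^k$ and $n\varepsilon^{2+t}=1$. For small $c_0$ the expectation of the sum is thus at most $9^{-m}$. The total variation distance of the two mixtures is at most $M3^{-m}$, which tends to zero because $M\le Cn$.

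*(c) The exponent $\kappa_3$.* Let $\varepsilon=n^{-2/(4+t+u-1/\gamma)}$ and $b=\varepsilon^{1/\gamma}$, so that $\varepsilon^2/b=n^{-\kappa_3}$. Let $\omega$ be smooth with support in $[-1,1]$ and $\omega(v)=v$ for $|v|\le1/2$. Define
$$F(y|\mathbf x)=y+\sum_jg_j(\mathbf x)\Big\{\xi_j\,\psi(y)+\zeta_j\,\omega\Big(\frac{y-\alpha}b\Big)\Big\}.$$
The $\xi_j$ are independent symmetric signs, with $\zeta_j=\xi_j$ under the first prior and $\zeta_j=-\xi_j$ under the second. Since $\varepsilon=b^\gamma$, conditions (2.2) and (2.3) hold for small $c_0$.

On the $j$th cell,
$$Q(\alpha|\mathbf x)-\alpha=-\frac{\xi_jg_j}{1+\zeta_jg_j/b},\qquad\text{with prior means}\qquad\pm\frac{g_j^2/b}{1-g_j^2/b^2}.$$
We may therefore take $\Gamma=c_0^2\varepsilon^2/b$. The inequality $\kappa_3<\kappa_1$ is equivalent to $t-u>4-3/\gamma+2u(1-1/\gamma)$. This implies $2+t-u>4-2/\gamma$, so (5.7) is again $o(\Gamma^2)$.

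For every $\mathbf x$ and all signs, the event $|Y-\alpha|\le b$ has conditional probability $2b$. Condition on the covariates and on the indicators of these events, whose joint distribution is the same under both priors.

In the $j$th cell, the $n_j'$ responses outside $[\alpha-b,\alpha+b]$ have a distribution $P_1^\pm$ which depends only on the sign $\xi_j$. The $n_j''$ responses inside have a distribution $P_2^\pm$ which depends only on $\zeta_j$. Write $dP_i^\pm=(1\pm\varrho_i)\,d\bar P_i$, where $\bar P_i=(P_i^++P_i^-)/2$. The two mixtures for this cell have the densities $1\pm\varrho_1\varrho_2$ with respect to $\bar P_1\otimes\bar P_2$.

Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $|x|\le1$ we have $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$. Hence the squared Hellinger distance between the mixtures for this cell is at most
$$2\,\mathsf H^2(P_1^+,P_1^-)\,\mathsf H^2(P_2^+,P_2^-)\le Cc_0^4\,\big(n_j'\varepsilon^2\big)\big(n_j''\varepsilon^2/b^2\big).$$
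Moreover $E[n_j'n_j'']\le Cn^2\varepsilon^{2t}b$. Summing over the cells bounds the squared Hellinger distance of the full mixtures by
$$Cc_0^4\,n^2\varepsilon^{4+t+u}/b=Cc_0^4 .$$
For small $c_0$ their total variation distance is at most $1/2$. The maximum of the bounds from (a), (b) and (c) gives the theorem. □

**Proof of Theorem 3.3.** As $P(\mathcal E)\to1$, it suffices to argue conditionally along an arbitrary sequence of initial estimates satisfying $\mathcal E$. Put $\tau=(nh)^{-1/2}$. By (2.5) and the bandwidth conditions, $h^{s_1}$, $n^{-1/2}$ and $n^{-\nu}(\log n)^C$ are all $o(\tau)$. The proof of (5.5) therefore shows that
$$\Delta_n=\hat T_1-E\hat T_1+o(\tau)$$
in root mean square, uniformly on $A$.

Substituting $y=\tilde Q(v|z)$ in (2.9) gives
$$\tilde\chi_{\alpha'}(z,Y)=-\frac{\tilde w(z)}{\tilde p(z)}\int K_{b_*}(\alpha'-v)\,\tilde Q'(v|z)\big(I\{Y\le\tilde Q(v|z)\}-v\big)\,dv .$$
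The assumption $\kappa_1<\kappa_2$ forces $\gamma>1$, so $\mathcal G$ is compact in $C^1[0,1]$. Consequently $\tilde Q-Q$ and $\tilde Q'-Q'$ tend to zero uniformly. Define
$$\chi(z,Y)=-\frac{w(z)}{p(x_1,z)\,f_\alpha(z)}\big(I\{Y\le Q(\alpha|x_1,z)\}-\alpha\big).$$
Since $b_*\to0$ and $F(\cdot|\mathbf x)$ is Lipschitz continuous on $[0,1]$, we have $E[(\tilde\chi_{\alpha_n}-\chi)^2(Z,Y)\,|\,\mathbf X]\to0$ uniformly in $\mathbf X$ whenever $\alpha_n\to\alpha$.

Let $\Lambda_n$ be the centred average over $I$ of $K_h(X_{i1}-x_1)\chi(Z_i,Y_i)$. It follows that
$$E\big(\Delta_n(\alpha_n)-\Lambda_n\big)^2=o(\tau^2)\qquad\text{whenever }\alpha_n\to\alpha .$$
By (5.5) the same quantity is $O(\tau^2)$ uniformly on $A$. Apply (5.6) with $\Lambda=\Lambda_n$ and $x=\epsilon\tau$, where $\epsilon>0$ is fixed, and substitute $\alpha'=\alpha+\tau v$. Dominated convergence gives
$$P\big(|q^*(\alpha)-q(\alpha)-\Lambda_n|>\epsilon\tau\big)\le\frac C\epsilon\int_{\alpha+\tau v\in A}\frac{\tau^{-2}E(\Delta_n(\alpha+\tau v)-\Lambda_n)^2}{(\epsilon+|v|)^2}\,dv\longrightarrow0 .$$
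The truncation is asymptotically inactive because $0<q(\alpha)<1$.

Finally, $|I|/n\to1$, and $p$ and $F$ are uniformly continuous in the first covariate. Hence $nh\operatorname{Var}(\Lambda_n)$ converges to the variance stated in the theorem. The summands of $\sqrt{nh}\,\Lambda_n$ are independent and bounded by $C(nh)^{-1/2}\to0$, so Lindeberg's theorem completes the proof. □
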